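# Gas-Flow Control of a Bioreactor with an Unknown Microbial Community

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a chemostat in which any number of species compete for one substrate, with arbitrary $C^1$ kinetics and no mortality. The dilution rate is a positive, bounded, piecewise continuous function of the gas flow, which is assumed proportional to the total substrate uptake. We prove that if the closed loop has finitely many equilibria, every Filippov solution converges and at most one species survives. Robust global stabilization is then decided exactly by the upper envelope of the growth curves. In particular, with perfect quantized measurements, a controller designed for one Haldane species keeps at least its nominal productivity in every such community containing that species. With overlapping measurement regions this guarantee can fail, and we give a necessary and sufficient condition on the controller for it to hold against arbitrary invaders.

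## I. Introduction

The gas flow is often the only signal available online from an anaerobic digester, and it may be known only as one of a few levels. Controllers that use it are usually designed for one microbial species. A real reactor contains many, and their number and kinetics are unknown.

Mairet and Gouzé [1] considered one species with Haldane kinetics and assigned a dilution rate to each level of the gas flow. Under their conditions the output increases until it reaches the last level, and global stabilization follows. This argument does not extend to a community, because other species can make the output decrease.

There are reasons to expect worse. With a constant dilution rate, competitive exclusion holds generically, even for inhibitory kinetics [2]. Feedback on the biomass can instead produce coexistence [3], [4] or oscillations [5]. Mairet and Bernard [6] posed the problem of the robustness of a controller to biodiversity. In their example, an additional species can cause an undesired equilibrium, coexistence or failure. Positive results concern particular controllers: an observer-based design [7], and auxostat laws [8], [9], which include the proportional gas-flow law known for one species from [10].

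In this paper we treat all static gas-flow laws with positive bounded values and finitely many jumps. The species share one substrate and one removal rate, and the gas flow is proportional to the total uptake. Assuming finitely many equilibria, we prove three results.

1. Every solution converges, whatever the law, the kinetics and the number of species. Approximate convergence survives sufficiently small errors (Theorem 1).
2. A test on the envelope of the growth curves is necessary and sufficient for robust global stabilization (Theorem 2). With perfect measurements, additional species cannot lower the productivity guaranteed in [1].
3. With the overlapping measurements of [1], that guarantee holds against all invaders if and only if one more explicit inequality is satisfied (Theorem 3).

A constant law gives back the exclusion principle of [2] for $C^1$ kinetics. The proofs start from a variance identity of Fisher type, used for selection models in [11]. The passage from the absence of cycles to convergence follows a standard scheme [12], [13]. The new ingredient is a discontinuous Lyapunov function built from the graph of the controller.

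Section II presents the model, and Section III its elementary properties. Section IV constructs the Lyapunov function and proves convergence. Section V gives the design criteria and an example. The longer proofs are in the Appendix.

## II. Framework

### A. Model presentation

After absorbing the yields into the biomasses $x_1,\dots,x_N\ge0$, the model is

$$
\dot s=u(s_{in}-s)-y,\qquad \dot x_i=(\mu_i(s)-u)x_i,\qquad y=\sum_i\mu_i(s)x_i. \tag{1}
$$

Here $s\ge0$ is the substrate, $s_{in}>0$ its input concentration and $u$ the dilution rate. The gas flow is a fixed multiple of the uptake $y$, and we identify the two.

Each $\mu_i$ is $C^1$ on $[0,\infty)$, with $\mu_i(0)=0$ and $\mu_i(s)>0$ for $s>0$. We put $\mu_i=0$ for $s<0$. No monotonicity or concavity is assumed.

Let $X=\sum_ix_i$ and $z=s+X$. Then $\dot X=y-uX$ and $\dot z=u(s_{in}-z)$. Along a solution, each species is either always present or always absent. The solution is *positive* if all species are present.

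### B. Measurements and control

A *law* is a function $\kappa:[0,\infty)\to[D_{\min},D_{\max}]$, with $D_{\min}>0$. It is continuous except at finitely many *jumps* $\theta>0$, where it has distinct one-sided limits. Let $K(y)$ be the closed interval with ends $\kappa(y-)$ and $\kappa(y+)$, and $K(0)=\{\kappa(0)\}$. Solutions are taken in the sense of Filippov [14]:

$$
u(t)\in K(y(t))\quad\text{for almost all }t. \tag{2}
$$

They need not be unique, and they may slide. They are bounded and satisfy $z\to s_{in}$.

The *graph* $\mathcal G=\{(y,u):u\in K(y)\}$ is a connected curve. For perfect quantized measurements it is a staircase.

### C. Equilibria and perturbations

Until Section V-C we assume:

**(H)** System (1)–(2) has finitely many equilibria.

The washout $(s_{in},0)$ is an equilibrium, with $y_e=0$ and $u_e=\kappa(0)$. At any other equilibrium $e$, some present species $j$ satisfies $\mu_j(s_e)=u_e\in K(y_e)$. No other species has $\mu_i(s_e)=u_e$, since there would then be a segment of equilibria. We call $j$ the *resident*. For a staircase and Monod or Haldane kinetics, (H) only excludes such ties.

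An equilibrium is *uninvadable* if $\mu_i(s_e)\le u_e$ for all $i$.

For $0\le\delta<\min(s_{in},D_{\min}/2)$, a *$\delta$-solution* is a solution of

$$
\dot s=u(s_{in}+d_0-s)-y,\qquad \dot x_i=(\mu_i(s)-u+d_i)x_i,\qquad u\in K(\tilde y),
$$

where $d_i(t)$ and $\tilde y(t)\ge0$ are measurable, $|d_i|\le\delta$ and $|\tilde y-y|\le\delta$. This includes small sensor errors, hysteresis, feed variations and death rates. The equation for $z$ gives $\limsup|z-s_{in}|\le C\delta$, with $C$ independent of the solution.

## III. Model Analysis on the Mass-Balance Manifold

Put $m_i(X)=\mu_i(s_{in}-X)$ and $\phi_i(X)=Xm_i(X)$. On the invariant set $z=s_{in}$, the system reduces to

$$
\dot x_i=(m_i(X)-u)x_i,\qquad y=\sum_i m_i(X)x_i,\qquad u\in K(y). \tag{3}
$$

For $X>0$, let $\bar m=y/X$. Differentiating $y$ gives

$$
\dot y=A\dot X+G,\qquad A=\bar m+\sum_im_i'(X)x_i,\qquad G=\sum_i(m_i(X)-\bar m)^2x_i\ge0. \tag{4}
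$$

If $\bar m\in K(y)$ and $G=0$, the state is an equilibrium.

**Lemma 1.** *If $X$ converges as $t\to+\infty$ along a solution of (1)–(2), or as $t\to-\infty$ along a solution of (3), then the solution converges to an equilibrium.*

*Proof.* Let $X\to X_\infty$ as $t\to+\infty$. The case $X_\infty=0$ is clear. Otherwise let $M$ be the largest $m_i(X_\infty)$ among the species present. A species with a smaller value vanishes, since its ratio to a best species tends to zero. Hence $y\to MX_\infty$.

If $M\notin K(MX_\infty)$, then $\dot X=y-uX$ eventually keeps one sign and stays away from zero, which is impossible. So every limit point is an equilibrium. The limit set is connected, so (H) makes it a point. For $t\to-\infty$, take the smallest $m_i(X_\infty)$. ∎

**Lemma 2.** *Let $e$ have resident $j$. If a solution of (3) tends to $e$ in forward time, finite or infinite, then $y\le\phi_j(X)$ near the end. If it tends to $e$ in backward time, then every other species present has $m_i(X_e)>m_j(X_e)$, and $y\ge\phi_j(X)$ near the beginning.*

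*Proof.* For a present species $i\ne j$, the ratio $x_i/x_j$ tends to zero. Its logarithmic derivative $m_i-m_j$ tends to a nonzero limit. That limit must be negative in the first case and positive in the second. Now use $y=\phi_j(X)+\sum_i(m_i-m_j)x_i$. ∎

An *arc* is a solution of (3) on an open interval that meets no equilibrium and tends to one at each finite endpoint. A solution defined on $\mathbb R$ consists of arcs and of times spent at equilibria.

## IV. Convergence of the Closed Loop

### A. A Lyapunov function

In the $(X,y)$ plane, consider the simple curve

$$
\Gamma=\{(y/u,\,y):(y,u)\in\mathcal G\}\cup\{(-y,y):y<0\}.
$$

Its first part is the set where $\dot X$ can vanish. The half-line only ensures that the maximum in (6) exists.

Parametrize $\Gamma$ homeomorphically by $\lambda\mapsto(\rho(\lambda),\eta(\lambda))$, $\lambda\in\mathbb R$, with $\eta$ nondecreasing and $(\rho,\eta)=(-\lambda,\lambda)$ for $\lambda\le0$. Write $\eta^{-1}(y)=[\lambda^-(y),\lambda^+(y)]$. This interval is a point unless $y$ is a jump. Almost everywhere,

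$$
\dot X=u\,(\rho(\lambda)-X)\quad\text{for some }\lambda\in[\lambda^-(y),\lambda^+(y)]. \tag{5}
$$

For a jump $\theta$, define

$$
v_\pm=\theta-\kappa(\theta\pm)X,\qquad P_\pm=Av_\pm+G.
$$

On the threshold $y=\theta$, the numbers $P_\pm$ are the values of $\dot y$ for the two adjacent vector fields.

A non-equilibrium state is *low* if $y$ is a jump, $(X,y)\in\Gamma$ and $P_-\le0$. Put $h=\lambda^-(y)$ at low states and $h=\lambda^+(y)$ at the other non-equilibrium states. Define

$$
W=\max\{\lambda\le h:\ \rho(\lambda)=X\}. \tag{6}
$$

Apart from the convention at low states, $W$ is the position along $\Gamma$ of the first point met when moving down from $(X,y)$. It is bounded and discontinuous, and it satisfies

$$
X=\rho(W),\qquad \eta(W)\le y. \tag{7}
$$

### B. Dynamics between equilibria

**Lemma 3.** *The function $W$ is strictly increasing along every arc.*

*Proof.* See the Appendix. ∎

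Thus $W$ has limits at both ends of an arc, and so does $X$, by (7). By Lemma 1, every arc starts at an equilibrium and ends at an equilibrium.

### C. Transition through an equilibrium

Since $W$ is discontinuous, Lemma 3 does not by itself exclude cycles of arcs. The next lemma does.

**Lemma 4.** *Let one arc end at $e$, with $W\to W_{in}$, and let another start at $e$, with $W\to W_{out}$. Then $W_{in}\le W_{out}$.*

*Proof.* By (7), both limits satisfy $\rho=X_e$ and $\eta\le y_e$. At the washout they are both zero. Otherwise let $j$ be the resident and $\lambda_e$ the parameter of $(X_e,y_e)$. Both limits are at most $\lambda_e$. Suppose that $W_{out}<W_{in}$.

We first show that $\rho\ne X_e$ on $(W_{out},\lambda_e)$. Assume that $\rho(\lambda)=X_e$ for some $\lambda$ in this interval. Then $\eta(\lambda)<y_e$, so $W<\lambda<h$ on the outgoing arc up to some time $t'$. By (6), $X(t')\ne X_e$. Choose $t<t'$ with $X(t)$ strictly between $X_e=\rho(\lambda)$ and $X(t')=\rho(W(t'))$. Then $X(t)=\rho(\lambda')$ for some $\lambda'\in(W(t'),\lambda)$. Hence $W(t)>W(t')$, contrary to Lemma 3.

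It follows that $W_{in}=\lambda_e$, and that $\rho-X_e$ has one strict sign on $(W_{out},\lambda_e)$. By Lemma 2, we can fix a time $t'$ on the outgoing arc such that $W(t')<\lambda_e$ and $y\ge\phi_j(X)$ up to $t'$.

Take a state $x$ near the end of the incoming arc, with total biomass $X$. Then $W(t')<W(x)<\lambda_e$, so $X$ lies strictly between $X_e$ and $X(t')$. By (7) and Lemma 2, $\eta(W(x))\le\phi_j(X)$. Equality would give an equilibrium of species $j$ with biomass $X$. By (H), the inequality is therefore strict when $x$ is close enough to $e$.

Before time $t'$, the outgoing arc passes through a state $\tilde x$ with the same total biomass $X$. There $y(\tilde x)\ge\phi_j(X)>\eta(W(x))$, so $h(\tilde x)>W(x)$. By (6), $W(\tilde x)\ge W(x)>W(t')$. This contradicts Lemma 3. ∎

For each equilibrium $e$, choose a number $\ell(e)$ that is at least every $W_{in}$ and at most every $W_{out}$ at $e$. Then

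$$
\ell(e)<\ell(e')\quad\text{whenever an arc goes from }e\text{ to }e'. \tag{8}
$$

### D. Global dynamics

We can now prove the main result.

**Theorem 1.** *Assume (H).*

1. *Every solution of (1)–(2) converges to an equilibrium, so at most one species survives. The limit of a positive solution is uninvadable.*
2. *For every $\varepsilon>0$ there is $\delta>0$ such that every positive $\delta$-solution eventually stays within $\varepsilon$ of one uninvadable equilibrium.*
3. *There is an equilibrium at which no arc starts. Every such equilibrium is uninvadable and locally asymptotically stable.*

*Proof.* Take $\varepsilon$ so small that the closed $\varepsilon$-balls around the equilibria are disjoint.

*Exit from a ball.* Let $\xi_\nu$ be $\delta_\nu$-solutions on $[0,\infty)$, with $\delta_\nu\to0$ and $\sup_t|z_\nu-s_{in}|\to0$. They are uniformly bounded and uniformly Lipschitz, and $K$ is upper semicontinuous with convex values. Hence any sequence of their time translates has a subsequence converging locally uniformly to a solution of (3) [14, §7].

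Call $e$ *visited* if $\xi_\nu(t_\nu)\to e$ along a subsequence, for some times $t_\nu\ge0$. A limit of the translates $\xi_\nu(\nu+\cdot)$ meets an equilibrium or tends to one. So some equilibrium is visited.

Suppose that $\xi_\nu(t_\nu)\to e$ and that $\xi_\nu$ leaves the $\varepsilon$-ball around $e$ after $t_\nu$. Translate the first exit times to zero and pass to a limit. The limit is on the sphere at time zero. In backward time it stays in the closed ball, either forever or until it reaches $e$. Thus its arc through time zero starts at $e$. By (8), that arc ends at a visited equilibrium $e'$ with $\ell(e')>\ell(e)$.

*Convergence.* Suppose that, for some $\delta_\nu\to0$, there are $\delta_\nu$-solutions none of which eventually stays in one ball. After shifting time, they form a sequence as above. The exit argument, applied to a visited equilibrium with maximal $\ell$, gives a contradiction. So for small $\delta$, every $\delta$-solution eventually stays in one ball.

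*Invasion.* Suppose that $\mu_i(s_e)>u_e$ and that $e$ has resident $j$. For small $\varepsilon$ and $\delta$, the ratio $x_i/x_j$ grows exponentially in the ball around $e$. At the washout, the same holds for $x_i$. A positive solution therefore cannot stay in that ball. This proves 2. Letting $\varepsilon\to0$ proves 1.

*Stability.* By (8), no arc starts at an equilibrium with maximal $\ell$. If an equilibrium $e$ is not Lyapunov stable, the exit argument with $\delta_\nu=0$ and $\xi_\nu(0)\to e$ produces an arc starting at $e$. Finally, by 1 and (H), a stable equilibrium is locally attractive and uninvadable. ∎

## V. Implementation of the Control Law

### A. How to check stabilization

Let $\mu_{\rm env}=\max_i\mu_i$, and define on $\mathcal G$

$$
g(y,u)=\mu_{\rm env}(s_{in}-y/u)-u.
$$

The zeros of $g$ with $y>0$ correspond exactly to the uninvadable equilibria other than the washout. The washout is uninvadable if and only if $g(0,\kappa(0))\le0$.

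We say that $\kappa$ *robustly stabilizes* $e$ if two conditions hold. First, $e$ is Lyapunov stable. Second, for every $\varepsilon>0$ there is $\delta>0$ such that all positive $\delta$-solutions eventually stay within $\varepsilon$ of $e$.

**Theorem 2.** *Assume (H), and let $\hat y\ge0$.*

1. *The law robustly stabilizes an equilibrium $e$ other than the washout if and only if $g(0,\kappa(0))>0$ and $e$ corresponds to the only zero of $g$ on $\mathcal G$.*
2. *There is $\delta>0$ such that all positive $\delta$-solutions satisfy $\liminf y>\hat y$ if and only if $g>0$ on $\mathcal G\cap\{y\le\hat y\}$.*
3. *If $g<0$ somewhere on $\mathcal G\cap\{y\le\hat y\}$, then the unperturbed loop has a locally asymptotically stable equilibrium with $y_e\le\hat y$.*

*Proof.* Sufficiency in 1 and 2 follows from Theorem 1.

For necessity, we show that every uninvadable equilibrium $e$ is the limit of a positive $\delta$-solution, for every $\delta>0$. Keep $s=s_e$ and $u=u_e$, and keep the resident, if there is one, at its equilibrium value. Start the other species at small positive values, with $d_i=-\delta$, so that they decay. Take $d_0=(y-y_e)/u_e$ and $\tilde y=y_e$. This is the required $\delta$-solution.

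Robust stabilization of $e$ thus forces $e$ to be the only uninvadable equilibrium, which proves 1. For 2, the set $\mathcal G\cap\{y\le\hat y\}$ is connected. If $g$ is not positive on it, there is an uninvadable equilibrium with $y_e\le\hat y$. Statement 3 is proved in the Appendix. ∎

For these questions, a community behaves like one species with kinetics $\mu_{\rm env}$. Adding a species can only increase $g$.

We apply this to the controller of [1]. It has $n\ge2$ regions, $Y_k=[\underline y_k,\overline y_k]$ for $k<n$ and $Y_n=[\underline y_n,\infty)$. The bounds are increasing and $\underline y_1=0$. The associated rates are $0<D_1<\dots<D_n$.

The controller is designed for species 1, with Haldane kinetics

$$
\mu_1(s)=\frac{\bar\mu s}{k_S+s+s^2/k_I}.
$$

We assume that $\mu_1$ has its maximum at $\bar s<s_{in}$ and that $D_n<\mu_1(\bar s)$. Let $s^*<\bar s$ solve $\mu_1(s^*)=D_n$, and put $X^*=s_{in}-s^*$ and $y^*=D_nX^*$. The design conditions of [1] are equivalent to

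$$
\overline y_{n-1}<y^*,\qquad \mu_1(s_{in}-y/D_k)>D_k\quad\text{for all }k\text{ and all }y\in Y_k\text{ with }y<y^*. \tag{9}
$$

**Corollary 1.** *Assume (9) and perfect measurements, $\overline y_k=\underline y_{k+1}$. In every community that contains species 1 and satisfies (H), every solution with $x_1(0)>0$ converges to an equilibrium with $u_e=D_n$, $y_e\ge y^*$ and $s_e\le s^*$.*

*Proof.* Discard the absent species. By (9), $g>0$ on the horizontal parts of the staircase where $y<y^*$. At a threshold $\theta$, the inequality $\mu_1(s_{in}-\theta/u)>u$ reads $\phi_1(\theta/u)>\theta$. For Haldane kinetics, $\{\phi_1>\theta\}$ is an interval. So the inequality extends from the two ends of each vertical segment to the whole segment. Theorem 1 gives $y_e\ge y^*$, and the other claims follow. ∎

### B. Example

Take the parameters of [1]: $\bar\mu=0.74$, $k_S=0.59$, $k_I=16.4$, $s_{in}=30$ and final rate $0.47$. Then $\mu_1>0.47$ on an interval approximately equal to $(1.17,8.25)$.

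For species 1 alone, no law with a single threshold $\theta$ robustly stabilizes $s^*$. Indeed, Theorem 2 requires a first rate below $\mu_1(30)<0.26$, and hence $\theta<7.8$. It also requires $\theta>0.47\,(30-8.25)>10.2$.

Now add a species with $\mu_2(s)=0.45s/(1+s)$. Take $u=0.4$ for $y<11$ and $u=0.47$ for $y>11$, and put $\sigma=s_{in}-y/u$.

- On the first stair, $\sigma\in[2.5,30]$. We have $\mu_1>0.4$ on $[2.5,13]$ and $\mu_2>0.4$ on $(8,30]$.
- On the vertical segment, $\sigma\in[2.5,6.6]$, where $\mu_1>0.47$.
- On the last stair, $g$ vanishes only at $\sigma=s^*$.

Hypothesis (H) holds. So this one-bit law robustly stabilizes $s^*$, with $y^*\approx13.5$. With species 1 alone, the same law leaves the washout stable. With species 2 alone, it stalls at $y=8.8$.

The second species disappears in the limit, as in the biological control of [15]. Here neither species could escape the washout at the final rate.

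### C. Uncertain measurements: risk of failure

In Theorem 1, $\delta$ depends on the community. We now allow fixed overlaps, as in [1]. We assume $\underline y_{k+1}<\overline y_k$, with no point in three regions, and replace (2) by

$$
u\in U(y):=\operatorname{co}\{D_k:y\in Y_k\}. \tag{10}
$$

Call a community *admissible* if it contains species 1 and has finitely many equilibria under the constant rate $D_n$. Consider the condition

$$
\frac{\overline y_k}{D_k}\le\frac{y^*}{D_n},\qquad k=1,\dots,n-1. \tag{11}
$$

In the $(y,u)$ plane, it says that no lower stair crosses the line joining the origin to the set point.

**Theorem 3.** *Assume (9).*

1. *Suppose that (11) holds. In every admissible community, every solution of (1), (10) with $x_1(0)>0$ converges to an equilibrium with $u_e=D_n$, $y_e\ge y^*$ and $s_e\le s^*$.*
2. *Suppose that (11) fails. Then some admissible community of three species has a positive solution of (1), (10) along which $x_1\to0$ and $y\le\overline y_{n-1}$ at arbitrarily large times.*

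*Proof.* See the Appendix. ∎

The two invaders in statement 2 have $C^1$ kinetics constructed for the purpose. We do not claim that Haldane invaders suffice.

For the four-region design with perfect measurements in [1], the largest ratio in (11) is about $27.3$ in our units, while $X^*\approx28.8$. If its upper bounds are raised by 5% to create overlaps, (9) and (11) both hold. That controller then works for every admissible community.

## VI. Conclusion

Under (H), a static feedback on the total uptake cannot sustain oscillations or coexistence in model (1). The envelope of the growth curves decides whether it stabilizes the reactor. With overlapping measurements, (11) is exactly the extra condition that makes the design of [1] safe against unknown species.

The proofs use the mass balance and the common gas yield. Biomass retention, gas yields that differ between species, and multi-step digestion remain to be studied.

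## Appendix

### Proof of Lemma 3

We use two observations.

**(a)** *Let $J$ be a compact interval meeting $[0,\infty)$, and let $X>0$ lie outside $\rho(J)$. Then $w(X)=\max\{\lambda\le h:\rho(\lambda)=X\}$ is the same for all $h\in J$. It increases when $X$ moves toward $\rho(J)$.*

The first claim is clear. The second follows from the intermediate value theorem between $w(X)$ and $\min J$.

**(b)** *If $y$ is strictly increasing on $[t_1,t_2]$ and $x(t_2)$ is not low, then $W(t_2)\ge W(t_1)$.*

Indeed, the interval $\rho([W(t_1),h(t_2)])$ contains $X(t_1)$. It also contains every value $\rho(\lambda)$ occurring in (5) for $t_1<t\le t_2$. So it contains $X(t_2)$, and (6) gives the claim.

Fix a time on the arc and translate it to zero. Write $x_0,X_0,y_0$ for the corresponding values. We show that

$$
W(-t)\le W(0)\le W(t)\quad\text{for small }t>0. \tag{12}
$$

A function with this property at every point is nondecreasing, whether or not it is continuous. To see this, consider $\sup\{t\in[t_1,t_2]:W(t)\ge W(t_1)\}$.

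*Case 1: $(X_0,y_0)\notin\Gamma$.* Take a compact neighborhood $J$ of $[\lambda^-(y_0),\lambda^+(y_0)]$ with $X_0\notin\rho(J)$. For small $|t|$ we have $h\in J$, and $X$ moves toward $\rho(J)$ by (5). Apply (a).

In the remaining cases $(X_0,y_0)\in\Gamma$, so $G>0$ near $x_0$.

*Case 2: $y_0$ is not a jump, or $P_-$ and $P_+$ are both positive at $x_0$.* By (4), $\dot y>0$ almost everywhere near time zero. No nearby state is low. Apply (b).

Now let $y_0=\theta$ be a jump. At $x_0$, zero lies between $v_-$ and $v_+$, so $G$ lies between $P_-$ and $P_+$. Hence one of $P_\pm$ is positive, and two cases remain. At almost every time at which $y=\theta$, we have $\dot y=0$ and therefore

$$
A\dot X=-G<0. \tag{13}
$$

*Case 3: $P_-\le0<P_+$ at $x_0$.* The state $x_0$ is low and $Av_-<0$. In particular, $X_0\ne\rho(\lambda^-(\theta))$. Choose a short interval $J=[\lambda^-(\theta)-\varepsilon,\lambda^-(\theta)]$ with $X_0\notin\rho(J)$.

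Near $x_0$ we have $\dot y>0$ whenever $y>\theta$. Thus, locally, $y\le\theta$ up to some time $t_1\ge0$, and $y$ increases strictly after $t_1$ if it exceeds $\theta$ at all.

Until $t_1$, $X$ moves toward $\rho(J)$. This follows from (5) when $y<\theta$. When $y=\theta$, (13) shows that $\dot X$ has the sign of $v_-$, with the same conclusion. So $w(X(t))$ is nondecreasing until $t_1$. Since $W\ge w(X)$, with equality at time zero, the right inequality in (12) holds until $t_1$. It holds afterward by (b).

For $t<0$ we have $W=w(X)$, unless $y=\theta$, $(X,y)\in\Gamma$ and the state is not low. At such a state both $P_\pm$ would be positive. By Case 2, $y$ would immediately exceed $\theta$, which is impossible before time zero. This proves the left inequality.

*Case 4: $P_+\le0<P_-$ at $x_0$.* No nearby state is low, and $Av_+<0$. Choose a short interval $J=[\lambda^+(\theta),\lambda^+(\theta)+\varepsilon]$ with $X_0\notin\rho(J)$.

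Near $x_0$ we have $\dot y>0$ whenever $y<\theta$. Thus, locally, the times with $y\ge\theta$ form an interval containing zero and all later times. On this interval $h\in J$, and $X$ moves toward $\rho(J)$ by (5) and (13). So (a) applies there. At earlier times, $W\le h<\lambda^-(\theta)\le W(0)$. This proves (12).

Finally, suppose that $W$ is constant on a time interval. Then $X=\rho(W)$ is constant, so $(X,y)\in\Gamma$ and $\dot y=G>0$. Whenever $y$ is not a jump, (6) gives $\eta(W)=y$. This contradicts the constancy of $W$. ∎

### Proof of Theorem 2, statement 3

Let $g(y_0,u_0)<0$, with $y_0\le\hat y$. If $y_0=0$, all species decay exponentially near the washout, which is therefore locally asymptotically stable.

Otherwise, choose $M$ larger than $u_0$ and $\max_{[0,s_{in}]}\mu_{\rm env}$. Define $\tilde\kappa=\kappa$ for $y<y_0$, and $\tilde\kappa(y)=\min(u_0y/y_0,M)$ for $y\ge y_0$. Its graph follows $\mathcal G$ up to $(y_0,u_0)$, and $g<0$ from that point on. So $\tilde\kappa$ satisfies (H).

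By Theorem 1, $\tilde\kappa$ has an uninvadable equilibrium $e$ at which no arc starts. It lies before $(y_0,u_0)$ on the graph, so it is also an equilibrium for $\kappa$. If $y_e<y_0$, the two laws agree near $e$ and we are done.

Let $y_e=y_0$, with resident $j$. By Lemma 2, an arc starting at $e$ contains only species $j$. Its existence therefore depends only on the sign of $\dot X=\phi_j(X)-uX$ on each side of $X_e$. These signs are the same for both laws. Indeed, the laws agree below $y_0$, we have $\tilde K(y_0)\subset K(y_0)$, and $u_0$ and $\kappa(y_0+)$ lie strictly on the same side of $u_e$. So no arc starts at $e$ for $\kappa$ either, and Theorem 1 applies. ∎

### Proof of Theorem 3, statement 1

Condition (11) gives

$$
X>X^*\text{ and }y\le\overline y_{n-1}\quad\Longrightarrow\quad y-uX<0\ \text{ for all }u\in U(y). \tag{14}
$$

*Case 1: $\limsup X>X^*$.* Suppose first that $X\to X_\infty$. The proof of Lemma 1 gives $y\to MX_\infty$ with $M\in U(MX_\infty)$. By (14), this limit exceeds $\overline y_{n-1}$. So $u=D_n$ eventually, and Lemma 1 gives the conclusion.

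Suppose now that $X$ does not converge. Let $\Omega$ be the limit set, which lies in $z=s_{in}$. On that manifold, put $v=y-D_nX$ and $\Pi=\{X>X^*,\ v\ge0\}$. Near $\Pi$ we have $u=D_n$, and (4) becomes

$$
\dot X=v,\qquad \dot v=(A-D_n)v+G.
$$

Hence a nonconstant solution starting in $\Pi$ has $v>0$ at all later times. By Lemma 1, it converges to an equilibrium for the rate $D_n$. We say that such an equilibrium is *reached from below*.

Some compact interval above $X^*$, containing the biomass of no such equilibrium, is crossed upward infinitely often. By (14), $v>0$ whenever $X>X^*$ and $\dot X>0$. So $\Omega$ contains a non-equilibrium point of $\Pi$, and hence an equilibrium reached from below. Among these equilibria, choose $e\in\Omega$ with maximal $X_e$, and let $j$ be its resident. Lemma 2, applied to a solution reaching $e$ from below, gives

$$
\phi_j(X)>D_nX\quad\text{for all }X\text{ slightly below }X_e. \tag{15}
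$$

The original solution does not converge to $e$, and $u=D_n$ near $e$. The exit argument of Theorem 1 therefore gives a nonconstant solution in $\Omega$ that tends to $e$ as $t\to-\infty$. On it, $y\ge\phi_j(X)$ for very negative $t$, by Lemma 2.

If $v<0$ for all very negative $t$, then $X<X_e$ at those times, contrary to (15). So this solution belongs to $\Pi$ at arbitrarily negative times. It then reaches from below an equilibrium of $\Omega$ with biomass larger than $X_e$. This contradicts the choice of $e$.

*Case 2: $\limsup X\le X^*$.* Then $\liminf s\ge s^*$. The function $f=1/\mu_1$ is convex on $(0,\infty)$. Put $y_1=\mu_1(s)x_1$ and $\sigma_k=s_{in}-y/D_k$. For $u=D_k$,

$$
\frac{d}{dt}\log y_1=\mu_1(s)\Big(1-D_k\big[f(s)+f'(s)(\sigma_k-s)\big]\Big). \tag{16}
$$

The derivative of $\log y_1$ is affine in $u$. Lower bounds valid for each $k$ with $y\in Y_k$ therefore hold for all $u\in U(y)$.

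Consider $L=\log x_1+\log\mu_1(\max(s,\bar s))$, which is bounded above. For $s\le\bar s$ we have $\dot L\ge\mu_1(s)-D_n$. For $s>\bar s$ we have $f'(s)>0$, so the square bracket in (16) is at most $f(\max(\sigma_k,\bar s))$. By (9) and $D_n<\mu_1(\bar s)$, the quantity $1-D_kf(\max(\sigma_k,\bar s))$ has a positive lower bound for $y\in Y_k$.

Consequently $\liminf\dot L\ge0$, and for every $\varepsilon>0$, $\dot L$ has a positive lower bound when $s\ge s^*+\varepsilon$. The times at which $|s-s^*|>\varepsilon$ must then have density zero. So the time average of each $\mu_i(s)$ tends to $\mu_i(s^*)$.

Since $u\le D_n$ and the solution is bounded, every present species has $\mu_i(s^*)\le D_n$. Admissibility excludes equality for $i\ne1$. Hence $x_i/x_1\to0$ for $i\ne1$, and $y/y_1\to1$.

When $y\le y^*-\varepsilon$, convexity bounds the square bracket in (16) by $f(\sigma_k)$. By (9), the derivative of $\log y_1$ then has a positive lower bound. It follows that $\liminf y\ge y^*$. So $u=D_n$ eventually, and $\dot X=y-D_nX$ gives $\liminf X\ge X^*$. The solution converges to the nominal equilibrium. ∎

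### Proof of Theorem 3, statement 2

We construct a solution on $z=s_{in}$.

*Available moves.* Let $k<n$ be the largest index violating (11). Then

$$
\overline y_k/D_{k+1}<X^*<\overline y_k/D_k<s_{in}.
$$

Choose nondegenerate compact intervals

$$
J=[X_0,X_2]\subset(X^*,\overline y_k/D_k),\qquad B\subset\big(\max(\underline y_{k+1},D_kX_2),\ \overline y_k\big).
$$

When $X\in J$ and $y\in B$, the rates $D_k$, $y/X$ and $D_{k+1}$ all belong to $U(y)$. They respectively raise, hold and lower $X$. Raising or lowering $X$ across $J$ in this way takes at most a fixed time $T$.

Let $\psi\ge D_{k+1}$ be a Lipschitz selection of $U$ on $[\min B,\infty)$. By the choice of $k$, we have $y\le\psi(y)X^*$ for $y\le\overline y_{n-1}$. Above this value, $\psi=D_n$.

Fix $c>0$ such that $m_1(X)$ and $\overline y_k/X$ are at most $D_n-2c$ on $J$.

*The invaders.* Fix $X_1\in(X_0,X_2)$, a nondegenerate compact interval $I\subset(X_1,X_2)$, and $\beta_1<\beta_2<\beta_3$ in the interior of $B$. Put $R=2D_n^2/c$. For $0<\varepsilon<c$, choose $C^1$ kinetics as follows.

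- For species 2, $\phi_2=\beta_1$ on $[X_0,X_1]$, $\phi_2\ge\beta_1$ on $J$, and $\phi_2(X_2)=\beta_3$. Moreover, $m_2\le D_n-\varepsilon$ everywhere, with equality on $I$.
- For species 3, $\phi_3=\beta_2$ on $[X_1,X_2]$, $\phi_3\ge\beta_2$ on $J$, and $m_3(X_0)=m_2(X_0)+R$. The function $m_3$ does not depend on $\varepsilon$. It equals $D_n$ at finitely many points, all in $(X^*,X_1)$.

This community is admissible. Let $\Lambda$ bound all the $m_i$ on $J$. This bound and all the constants below are independent of $\varepsilon$.

Put $q=x_3/x_2$ and $r=x_1/x_2$, and note that $y=\sum_i(x_i/X)\phi_i(X)$. Fix $\gamma\in(0,1)$ so small that, whenever $X\in J$ and $r\le\gamma$, we have $y\ge\min B$, and also $y\in B$ in each of these situations:

- $X\le X_1$ and $q\le\gamma$;
- $X\in\{X_1,X_2\}$;
- $X\ge X_1$ and $q\ge1/\gamma$.

*One cycle.* Start with $X=X_2$, $q=q_0$ and $0<r\le r_0$, and perform four steps.

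1. Apply $u=\psi(y)$ until $X=X_1$.
2. Lower $X$ to $X_0$, hold it until $q=\gamma e^{-\Lambda T}$, and raise it to $X_1$.
3. Hold $X$ until $q=e^{\Lambda T}/\gamma$, and raise it to $X_2$.
4. Hold $X$ until $q=q_0$.

We assume for now that $r\le\gamma$, and justify this below.

In Step 1 we have $\bar m\le D_n-\varepsilon$, so $X$ decreases and the step ends. Let $\tau$ be the time spent where $m_2>D_n-c$. There, $m_2$ exceeds both $m_1$ and $m_3$ by at least $c$. Elsewhere $\bar m\le D_n-c$, so the remaining duration of the step is bounded.

Thus there is a constant $C$ with the following properties. During Step 1, neither $\log q$ nor $\log r$ rises by more than $C$. Over the whole step, $\log r$ falls by at least $c\tau-C$, and $\log q$ falls by at most $D_n\tau+C$.

Take $q_0\le\gamma e^{-2\Lambda T-C}$. Then $q\le\gamma$ throughout Step 2, and $q\ge1/\gamma$ during the move in Step 3. So $y\in B$ in Steps 2–4, and all the moves are available.

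The hold in Step 2 lasts at most $D_n\tau/R$ plus a constant. It therefore raises $\log r$ by at most $c\tau/2$ plus a constant. The other parts of Steps 2–4 have bounded duration, since $\phi_3>\phi_2$ at $X_1$ and $\phi_3<\phi_2$ at $X_2$.

Consequently there is $C_1$, depending on $q_0$ but not on $r_0$, such that $\log r$ never rises by more than $C_1$ during the cycle, and

$$
\log r_{\rm end}\le\log r_{\rm start}+C_1-c\tau/2. \tag{17}
$$

Taking $r_0\le\gamma e^{-C_1}$ justifies the assumption $r\le\gamma$.

It remains to make $\tau$ large. While $X$ crosses $I$ in Step 1,

$$
\dot X\ge X(\bar m-D_n)\ge-X_2\big(\varepsilon+D_n(q+r)\big),
$$

and $q+r$ decays at rate at least $c$. Integrating gives

$$
|I|\le X_2\varepsilon\tau+X_2D_ne^{C}(q_0+r_0)/c.
$$

Fix $q_0$, and then $r_0$, so small that the last term is at most $|I|/2$. Then $\tau\ge|I|/(2X_2\varepsilon)$. For small $\varepsilon$, (17) shows that $\log r$ falls by at least one in each cycle.

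The cycle can therefore be repeated forever, and its duration is bounded below. Along the resulting positive solution, $x_1\to0$ and $y$ returns to $B$ in every cycle. Since $\max B<\overline y_{n-1}$, the proof is complete. ∎
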